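\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,booktabs}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ha}{\hat{\alpha}}

\begin{document}
\title{Beyond Simultaneous Guarantees: The Price of Post-Hoc Conformal Selection over All Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Post-hoc conformal selection lets a user choose a set of candidates after seeing the data and report an estimate of its false discovery proportion (FDP). Existing methods based on e-variables achieve this by controlling all candidate sets simultaneously. A user who knew the data distribution would need no such correction, because the posterior expected FDP is valid however the set is chosen. This paper determines how closely this Bayes value can be certified in finite samples, with no model assumption on the responses. The answer depends on what the user is shown. For an arbitrary per-candidate display, a known covariate law, and selections containing a fixed fraction of the batch, the least possible excess over the Bayes value equals, up to constants, the value of an explicit optimization problem. It is attained by a statistic of pairs of calibration residuals, and the converse uses Krivine's proof of Grothendieck's inequality. For scalar scores, the results are fully distribution-free. With $n$ calibration points, $m$ candidates, and sets of size at least $r\le m/2$, the excess has exact order $\min\{1,\sqrt{m/r}\,n^{-1/4}\}$ if the user sees conformal p-variables, and $\min\{1,\sqrt{m/r}\,((n+m)/n^3)^{1/8}\}$ if the user sees the full ranking. If the user sees conformal e-variables, post-hoc validity forces simultaneous validity, and the excess does not vanish. The proposed certificates cover all subsets and guarantee, without approximation, that the false discovery rate is at most the mean reported level.
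\end{abstract}

\begin{IEEEkeywords}
Conformal selection, false discovery rate, post-hoc inference, minimax rates, Grothendieck's inequality
\end{IEEEkeywords}

\section{Introduction}
\subsection{Motivation}
Conformal selection \cite{jin} screens $m$ unlabeled candidates with the help of $n$ labeled points, and controls the false discovery rate (FDR) at a level chosen beforehand. Zhu and Simeone \cite{zhu} posed a more demanding problem. The user should be free to maximize a utility over \emph{all} subsets of the batch, and to report an estimate $\ha$ of the false discovery proportion (FDP) of whichever subset wins. Their method searches a nested path of sets and targets the condition $\E[\FDP/\ha]\le1$. They obtain the more interpretable inequality $\mathrm{FDR}\le\E[\ha]$ only through a Taylor approximation, and it can fail for e-variable procedures \cite[Remark 4]{vovk}.

For fixed hypotheses, protecting an arbitrary data-dependent choice is equivalent to controlling the maximal error over all choices \cite[Lemma 4]{xu}. In conformal selection, however, the hypotheses are random, and the user does not see which of them are true. If the failure probability of each candidate were known, its average over a set would satisfy both conditions above with equality, for every way of choosing the set.

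This paper asks whether that immunity to selection survives when the failure probabilities are unknown and arbitrary. We show that it depends on the information displayed to the user, and we determine its price. In particular, an unrestricted choice among all subsets of a fixed batch becomes free as $n$ grows if the user inspects conformal p-variables. It never becomes free if the user inspects conformal e-variables.

\subsection{Related Work}
\subsubsection{Post-hoc and Simultaneous Inference}
The method of \cite{zhu} builds on the e-Benjamini-Hochberg (e-BH) procedure \cite{wang}. The e-closure principle \cite{xu} and the relative e-BH procedure \cite{vovk} assign levels to all subsets, and \cite{vovk} also gives a variant satisfying $\mathrm{FDR}\le\E[\ha]$. These methods control a maximum over sets, as do high-probability FDP bounds \cite{goeman,gazin,song}. This costs little for large sets on a fixed path. For small batches or unrestricted subsets, Theorem \ref{th1} shows that its cost does not vanish. References \cite{gui,gao} instead let choices depend on data in which the identities of reference and test points are masked. In our setting nothing about the calibration set is hidden.

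\subsubsection{Bayesian Selection and Distribution-Free Calibration}
The immunity of posterior statements to selection is classical \cite{dawid}, as is the averaging of local false discovery rates \cite{sun}. Distribution-free inference on conditional probabilities is impossible for continuous covariates \cite{barber}, but possible after coarse binning \cite{gupta}. The closest technical work is by Lee and Barber \cite{lee}. They showed that, for covariates with $M$ roughly equiprobable values, confidence intervals for the conditional mean have optimal length of order $M^{1/4}/\sqrt n$. We borrow their idea of checking a hypothesized model through coincidences among calibration points. We treat arbitrary displays, which may be continuous, noisy, or dependent on the calibration covariates, and we also treat rankings.

\subsubsection{Testing by Pairs of Observations}
Related statistics appear in distribution testing \cite{valiant,diak}, where \cite{diak} also uses part of the sample to split cells. Chatterjee and Barber \cite{chatterjee} measure calibration by comparing points with neighboring ranks. Our rank statistic is of this kind. The new step is to prove that it bounds the selection bias available to every user. Our converses use the mixture method \cite{ingster} and a constrained-risk argument \cite{brown}.

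\subsection{Main Contributions}
\begin{itemize}
\item \textbf{The price of an arbitrary display:} Theorem \ref{th2} characterizes the price of every per-candidate display by one index $\Gamma_n$, up to constants, when the covariate law is known and $m/r$ is bounded.
\item \textbf{Distribution-free rates:} Theorem \ref{th3} gives explicit certificates for p-variables and rankings, with matching lower bounds in $n$, $m$, and $r$. For rankings, there is a phase transition at $m\asymp n^3$.
\item \textbf{Separation from simultaneous inference:} Theorem \ref{th1} shows that displaying e-variables forces simultaneous validity. The certificates of Theorem \ref{th3} can improve on every simultaneous certificate by an unbounded factor, even on the nested path.
\end{itemize}
Sec. \ref{s2} formulates the problem, and Sec. \ref{s3} treats simultaneous certificates. Sec. \ref{s4} covers general displays, and Sec. \ref{s5} covers ranks. Sec. \ref{s6} concludes. All proofs are in the appendices.

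\section{Problem Formulation}\label{s2}
\subsection{Calibration and Test Data}
The pairs $(X_i,Y_i)$, $i=1,\dots,n+m$, are i.i.d., and $n\ge10$. The first $n$ pairs form the calibration set, and the other responses are unobserved. Each pair has a loss $L_i\in[0,1]$, a fixed function of $(X_i,Y_i)$. The choice $L_i=\mathbf 1\{Y_i\le c\}$ gives ordinary false discoveries, and other choices give the risks of \cite{bai,zhu}. Let $P$ be the law of $(X,L)$, let $P_X$ be its first marginal, and let $\eta(x)=\E[L\mid X=x]$. For nonempty $\cR\subseteq\{1,\dots,m\}$, set
\[
\FDP(\cR)=\frac1{|\cR|}\sum_{j\in\cR}L_{n+j}.
\]
A model $\mu$ for $\eta$, with values in $[\tau,1]$ for some $0<\tau\le1/2$, is fixed in advance. Validity will never depend on its accuracy. We write $h=\eta-\mu$, and $\bar\mu(\cR)$ for the average of $\mu(X_{n+j})$ over $\cR$. The symbol $\|\cdot\|_2$ denotes an $L^2$ norm, and $c,C$ denote positive universal constants.

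\subsection{Displays, Selection Rules, and Certificates}
A \emph{display} is a possibly randomized function of $X_1,\dots,X_{n+m}$ that includes the predictions $\mu(X_{n+j})$. The user's information $\cG$ is generated by the entire calibration set, the display, and auxiliary randomness independent of the data.

Fix a minimum size $r\in\{1,\dots,m\}$. A \emph{selection rule} is any $\cG$-measurable set $\cR$ with $|\cR|\ge r$. It need not be announced, and it may exploit knowledge of $P$. Taking $r=1$ allows all nonempty subsets.

A \emph{certificate} assigns a $\cG$-measurable number $\ha(\cR)>0$ to each set of size at least $r$. As in \cite{vovk}, values above one are allowed. It is \emph{valid under $P$} if every selection rule satisfies
\begin{align}
\E\big[\FDP(\cR)/\ha(\cR)\big]&\le1,\label{ratio}\\
\E[\FDP(\cR)]&\le\E[\ha(\cR)].\label{add}
\end{align}
It is \emph{distribution-free} if it is valid under every $P$. It is \emph{$P_X$-valid} if it is valid under every $P$ with the given marginal $P_X$. The latter notion suits candidates sampled from a known library.

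\subsection{The Price of Post-Hoc Selection}
The \emph{Bayes value} of a set is $\alpha^*(\cR)=|\cR|^{-1}\sum_{j\in\cR}\eta(X_{n+j})$. We measure accuracy by
\[
\Err_P(\ha)=\Big\|\max_{|\cR|\ge r}|\ha(\cR)-\alpha^*(\cR)|\Big\|_2 .
\]
This controls the utility-based objective of \cite{zhu}. Let $\mathsf U(\cR,\alpha)$ be $\ell$-Lipschitz in $\alpha$, and possibly chosen after seeing $\cG$. By the triangle inequality, a maximizer of $\mathsf U(\cR,\ha(\cR))$ maximizes $\mathsf U(\cR,\alpha^*(\cR))$ up to an expected gap of $2\ell\,\Err_P(\ha)$.

To separate the cost of selection from the cost of learning $\eta$, let $P_\mu$ have marginal $P_X$ and $L\mid X\sim\mathrm{Bernoulli}(\mu(X))$. The \emph{price} of a display is
\begin{equation}\label{price}
\Pi=\inf_{\ha\ \mathrm{valid}}\Big\|\max_{|\cR|\ge r}\big(\ha(\cR)-\alpha^*(\cR)\big)_+\Big\|_{2}\quad\text{under }P_\mu .
\end{equation}
It is the margin that must be added even when the model happens to be exactly right. We write $P_q$ for $P_\mu$ when $\mu\equiv q\in(0,1)$.

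\section{Preliminaries: Simultaneous Certificates}\label{s3}
The method of \cite{zhu} converts calibration scores $S_i$ and test scores $\hat S_{n+j}=s(X_{n+j})$ into the e-variables
\[
E_j=\frac{(n+1)\hat S_{n+j}}{\sum_{i\le n}S_i+\hat S_{n+j}} .
\]
Before truncation at one, its certificate is $m/(|\cR|\min_{j\in\cR}E_j)$. Like the certificates of \cite{xu,vovk}, it is \emph{simultaneous}:
\begin{equation}\label{sim}
\E\Big[\max_{|\cR|\ge r}\FDP(\cR)/\ha(\cR)\Big]\le1 .
\end{equation}
When $\sum_iS_i>0$, showing $E_j$ is equivalent to showing the test score. The next result says that \eqref{sim} is then unavoidable. Part (a) uses the resampling device of \cite{barber}.

\begin{theorem}[\textbf{Scores force simultaneity}]\label{th1}
(a) Suppose that the display includes the scores $s(X_{n+j})$, and that \eqref{ratio} holds for all $P$ and all selection rules. Then \eqref{sim} holds under every $P$ for which $s(X)$ is atomless.

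(b) If \eqref{sim} holds under $P_q$, then, for every $n$,
\begin{equation}\label{barrier}
\E\max_{|\cR|\ge r}\ha(\cR)\ge\E\min\{1,\mathrm{Bin}(m,q)/r\}.
\end{equation}
If \eqref{sim} holds under $P_q$ for the path $\cR_1\subset\dots\subset\cR_m$, where $\cR_k$ contains the $k$ best-scoring candidates, then
\begin{equation}\label{path}
\E\max_k\ha(\cR_k)\ge q\sum_{k=1}^m(1-q)^{k-1}/k .
\end{equation}
\end{theorem}
\textit{Proof:} See Appendix \ref{aA}.

Under $P_q$, every Bayes value equals $q$. For $r=1$ and $q\to0$, the bounds \eqref{barrier} and \eqref{path} exceed it by factors tending to $m$ and $\sum_{k\le m}1/k$, respectively. More calibration data do not reduce these factors.

\section{Audited Post-Hoc Selection}\label{s4}
\subsection{From an Audit to a Certificate}
The user can exploit only the part of the model error that is predictable from $\cG$. Define
\[
g_j=\E[h(X_{n+j})\mid\cG],\qquad W=\max_{|\cR|\ge r}\frac1{|\cR|}\sum_{j\in\cR}|g_j| .
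\]
It suffices to estimate an upper bound on the single number $\E W$. We call such an estimate an \emph{audit}.

\begin{lemma}\label{l1}
Let $\hat w\ge0$ be $\cG$-measurable and let $\sigma>0$. Suppose that, under $P$, some number $w\ge\E W$ satisfies $\|(w-\hat w)_+\|_2\le\sigma$. Then the following certificate is valid under $P$:
\begin{equation}\label{cert}
\ha(\cR)=\bar\mu(\cR)+\frac{11}{\tau}(\hat w+\sigma).
\end{equation}
\end{lemma}
\textit{Proof:} See Appendix \ref{aB}.

For a model with values in $[0,1]$, the same proof applies after $\tau$ is added to \eqref{cert}.

\subsection{The Index of a Display}
In the rest of this section, $P_X$ is known and the display is \emph{per-candidate}. That is, it consists of
\[
Z_j=\phi(X_{n+j},X_{1:n},\xi_j),\qquad j=1,\dots,m,
\]
where $\phi$ is an arbitrary measurable map, the $\xi_j$ are i.i.d. noise independent of the data, and $Z_j$ determines $\mu(X_{n+j})$. Examples include raw, rounded, or noisy features, calibration ranks, and nearest calibration neighbors. For a function $u$ with values in $\mathbb R^d$, put
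\[
\cN(u)=\E\big\|\E[u(X_{n+1})\mid Z_1,X_{1:n}]\big\| .
\]
With $X,X'$ independent draws from $P_X$, the \emph{index} of the display is
\begin{equation}\label{gamma}
\Gamma_n=\sup\Big\{\cN(u):\ d\ge1,\ \|u(x)\|\le1\ \text{for all }x,\ \E\langle u(X),u(X')\rangle^2\le n^{-2}\Big\}.
\end{equation}
It measures how well the user can predict an embedding under which independent candidates are nearly orthogonal. A constant $u$ shows that $n^{-1/2}\le\Gamma_n\le1$.

We identify a symmetric kernel $k\in L^2(P_X\otimes P_X)$ with its integral operator on $L^2(P_X)$.

\begin{lemma}[\textbf{Audit kernel}]\label{l2}
There is a kernel $k$ with $0\preceq k\preceq I$ and $\|k\|_2\le n\Gamma_n^2$ such that every function $f$ with values in $[-1,1]$ satisfies
\[
\cN(f)\le3\max\{\Gamma_n,\langle f,kf\rangle^{1/2}\}.
\]
\end{lemma}
\textit{Proof:} See Appendix \ref{aC}.

This kernel depends only on $n$, $P_X$, and the display. With residuals $e_i=L_i-\mu(X_i)$, define
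\begin{equation}\label{audit1}
\hat Q=\frac{\sum_{i\ne l\le n}e_ie_l\,k(X_i,X_l)}{n(n-1)},\qquad
\hat w=\frac{3m}{r}\sqrt{\max\{\hat Q,\Gamma_n^2\}},\qquad
\sigma=\frac{8m}{r}\Gamma_n .
\end{equation}

\subsection{Summary of the Procedure}
Algorithm \ref{alg} adds one margin to the average prediction of every set, so the subsets never have to be enumerated in order to be certified.

\begin{algorithm}[h]
\caption{Audited post-hoc selection}\label{alg}
\textbf{Input:} Calibration set, display, model $\mu$, minimum size $r$
\begin{algorithmic}[1]
\STATE Compute the residuals $e_i=L_i-\mu(X_i)$, $i\le n$
\STATE Compute $(\hat w,\sigma)$ from \eqref{audit1}, or from \eqref{audit2} for the displays of Sec. \ref{s5}
\STATE Show the user the calibration set, the display, and the certificate \eqref{cert}
\STATE Let the user choose any set $\cR$ with $|\cR|\ge r$
\end{algorithmic}
\textbf{Output:} The set $\cR$ and the level $\ha(\cR)$
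\end{algorithm}

\subsection{Reliability and Optimality}
\begin{theorem}[\textbf{The price of an arbitrary display}]\label{th2}
Fix any $P_X$ and any per-candidate display.

(a) Algorithm \ref{alg} with \eqref{audit1} is $P_X$-valid. For every $P$ with marginal $P_X$,
\[
\Err_P(\ha)\le\frac{C}{\tau}\,\frac mr\,\big(\|\eta-\mu\|_2+\Gamma_n\big).
\]

(b) If $\tau\le\mu\le1-\tau$ and $r\le m/2$, the price among $P_X$-valid certificates satisfies
\[
c\,\tau\,\Gamma_n\le\Pi\le\frac C\tau\,\frac mr\,\Gamma_n .
\]
For constant $\mu$, the lower bound holds even if only one of \eqref{ratio} and \eqref{add} is required.
\end{theorem}
\textit{Proof:} See Appendices \ref{aC} and \ref{aD}.

Thus, for fixed $\tau$ and bounded $m/r\ge2$, post-hoc selection is asymptotically free if and only if $\Gamma_n\to0$. Moreover, no use of the calibration set improves on a statistic of pairs by more than a constant factor.

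\begin{proposition}\label{p1}
(a) If $Z_1$ takes at most $M$ values given $X_{1:n}$, then $\Gamma_n\le M^{1/4}/\sqrt n$.

(b) If $Z_1$ reveals exactly the cell of a fixed partition with probabilities $p_1,\dots,p_M$, then
\[
\Gamma_n=\max\Big\{\sum_zp_za_z:\ 0\le a_z\le1,\ \sum_zp_z^2a_z^4\le n^{-2}\Big\}.
\]

(c) If $Z_1$ reveals an atomless score, then $\Gamma_n=1$.
\end{proposition}
\textit{Proof:} See Appendix \ref{aE}.

For equiprobable cells, part (b) gives $\min\{1,M^{1/4}/\sqrt n\}$, which is the rate of \cite{lee}. For unequal cells, it is a truncated form of the $2/3$-norm of \cite{valiant}. By part (a), the user may inspect any $(2-\delta)\log_2n$ bits about each candidate at a vanishing price, for fixed $\delta>0$ and bounded $m/r$.

\section{Distribution-Free Selection from P-Variables and Ranks}\label{s5}
We now drop the knowledge of $P_X$ and obtain the exact dependence on $r$. In this section, $X$ is a real-valued score, so $\eta$ is the expected loss given the score. Ties are broken by independent uniform marks attached to the points. The model $\mu$ is constant on each of at most $\sqrt n$ intervals that partition the line. In addition to the predictions, the user sees one of the following:
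\begin{itemize}
\item[(P)] the conformal p-variables $(1+\#\{i\le n:X_i>X_{n+j}\})/(n+1)$, $j=1,\dots,m$;
\item[(R)] the ranking of all $n+m$ scores.
\end{itemize}
Together with the calibration labels, (P) determines the clipped-score p-variables of \cite{jin}, and hence the Benjamini-Hochberg selection at every level. Display (R) is not per-candidate, since each candidate helps to locate the others.

Put $N=n+1$ for (P) and $N=n+m$ for (R), and let
\[
\kappa=\sqrt{nN},\qquad K=\lfloor\kappa/2\rfloor,\qquad \varepsilon=\kappa^{1/4}/\sqrt n=(N/n^3)^{1/8}.
\]
Cut the line at the first $\lfloor n/2\rfloor$ calibration scores and the first $K-\lfloor n/2\rfloor$ test scores. The latter number is zero for (P) and at most $m$ for (R). Let $\mathcal A$ index the remaining $\nu=\lceil n/2\rceil$ calibration points, and write $i\sim l$ if no cut separates $X_i$ and $X_l$. Define
\begin{equation}\label{audit2}
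\hat Q=\frac{K}{2\nu(\nu-1)}\sum_{i\ne l\in\mathcal A,\ i\sim l}e_ie_l,\qquad
\hat w=63\sqrt{m\hat Q_+/r},\qquad \sigma=143\,\varepsilon\sqrt{m/r}.
\end{equation}
These quantities are $\cG$-measurable and can be computed with one sort.

\begin{theorem}[\textbf{The price of p-variables and rankings}]\label{th3}
Consider display (P) or (R).

(a) Algorithm \ref{alg} with \eqref{audit2} is distribution-free. For every $P$,
\[
\Err_P(\ha)\le\frac C\tau\sqrt{\frac mr}\,\big(\|\eta-\mu\|_2+\varepsilon\big).
\]

(b) Let $P_X$ be uniform on $[0,1]$, $\mu\equiv q$, and $r\le m/2$. Up to factors depending only on $q$,
\[
\Pi\asymp\min\big\{1,\ \varepsilon\sqrt{m/r}\big\},
\]
both among distribution-free and among $P_X$-valid certificates. The lower bound holds even if only one of \eqref{ratio} and \eqref{add} is required.
\end{theorem}
\textit{Proof:} See Appendices \ref{aF} and \ref{aG}.

Table \ref{tab} summarizes the three displays. For bounded $m/r$, rankings are asymptotically free exactly when $m=o(n^3)$.

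\begin{table}[h]
\centering
\caption{Distribution-free price under $P_q$, for $r\le m/2$}\label{tab}
\begin{tabular}{lll}
\toprule
The user sees & Order of the price & It vanishes if and only if\\
\midrule
conformal p-variables & $\min\{1,\sqrt{m/r}\,n^{-1/4}\}$ & $r/m\gg n^{-1/2}$\\
the full ranking & $\min\{1,\sqrt{m/r}\,((n+m)/n^3)^{1/8}\}$ & $r/m\gg((n+m)/n^3)^{1/4}$\\
scores or conformal e-variables & $1$ & never\\
\bottomrule
\end{tabular}
\end{table}

Part (a) needs no smoothness of $\eta$. Let $\mu$ be a slowly refined histogram, fitted on a growing independent sample and truncated to $[\tau,1]$. Then $\|\eta-\mu\|_2\to0$ in probability for every distribution with $\eta\ge\tau$ \cite[Theorem 4.2]{gyorfi}. For any fixed batch size, the certificates of all $2^m-1$ subsets therefore converge to their Bayes values, while \eqref{ratio} and \eqref{add} hold at every sample size. By Theorem \ref{th1}, no simultaneous certificate has this property when $m\ge2$.

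\section{Conclusion}\label{s6}
With random hypotheses, post-hoc validity and simultaneous validity are different requirements. They coincide when the user sees exact scores. For coarser displays, the Bayes FDP of every subset can be certified up to a margin whose optimal order we have determined.

The results have limitations. They assume i.i.d. rather than exchangeable data, and they protect only choices made from the displayed information. The numerical constants are not optimized and are too large for moderate calibration sets, and we report no experiments. The kernel of Lemma \ref{l2} comes from a minimax argument and requires $P_X$. Sharp constants, and the exact dependence on $r$ for general displays, remain open.

\appendix
\subsection{Proof of Theorem \ref{th1}}\label{aA}
(a) Let $\Psi=\max_{|\cR|\ge r}\FDP(\cR)/\ha(\cR)$. Draw $M$ i.i.d. pairs from $P$, and let $P^{(M)}$ be their empirical law. Their scores are almost surely distinct, so under $P^{(M)}$ the loss is a function of the score. Choosing the set that attains $\Psi$ is then a selection rule, and $\E_{P^{(M)}}\Psi\le1$.

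A sample of size $n+m$ from $P^{(M)}$ repeats no index with probability at least $1-(n+m)^2/M$. On that event, averaged over $P^{(M)}$, it is an i.i.d. sample from $P$. Since $\Psi\ge0$, we get $(1-(n+m)^2/M)\E_P\Psi\le1$. Let $M\to\infty$.

(b) Under $P_q$, the test losses are i.i.d. and independent of the observed data. Hence the conditional mean of $\max_\cR\FDP(\cR)$ given the observed data is a constant $\beta$. With $A=\max_\cR\ha(\cR)$, Jensen's inequality gives $1\ge\beta\,\E[1/A]\ge\beta/\E A$.

Over all sets of size at least $r$, the maximal FDP is $\min\{1,\sum_jL_{n+j}/r\}$. On the path, it is at least $1/k$ when the first failure has rank $k$, which happens with probability $q(1-q)^{k-1}$. \hfill$\square$

\subsection{Proof of Lemma \ref{l1}}\label{aB}
Put $v=\hat w+\sigma$ and $\lambda=11/\tau$. Every selection rule satisfies $\E[\FDP(\cR)\mid\cG]\le\bar\mu(\cR)+W$, and $0\le W\le1$. Since $\E v\ge w\ge\E W$, condition \eqref{add} follows.

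For \eqref{ratio}, we may assume $w>0$. Since $\tau\le\bar\mu\le2$,
\begin{equation}\label{gain}
\frac{\bar\mu+W}{\bar\mu+\lambda v}-1\le\frac{W}{\tau+\lambda v}-\frac{\lambda v}{2+\lambda v}.
\end{equation}
The event $\mathcal E=\{v<w/2\}$ is empty if $\sigma\ge w/2$. Otherwise Markov's inequality gives $\Pp(\mathcal E)\le\sigma^2/(w/2+\sigma)^2$. In both cases,
\[
\Pp(\mathcal E)\le\min\{1/4,\ \sigma/(2w)\}.
\]
With $y=\lambda w/2$, the subtracted term in \eqref{gain} therefore has mean at least $\frac34\,y/(2+y)$.

If $y\le2$, this is at least $3y/16\ge w/\tau$, which bounds the mean of the first term. If $y>2$, it is at least $3/8$, whereas the first term has mean at most
\[
\frac wy+\frac{\Pp(\mathcal E)}{\lambda\sigma}\le\frac2\lambda+\frac1{4y}<\frac38 .
\]
So the right side of \eqref{gain} has nonpositive mean. \hfill$\square$

\subsection{Proofs of Lemma \ref{l2} and Theorem \ref{th2}(a)}\label{aC}
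Write $\Gamma=\Gamma_n$ and $\beta=1/(n\Gamma^2)$. Let $\mathcal K$ be the set of symmetric kernels $t$ with $0\preceq t\preceq\beta I$ and $\|t\|_2\le1$. It is convex and weakly compact.

\textbf{Step 1: A kernel for each mixture.}
Let $f_1,\dots,f_d$ take values in $[-1,1]$, and let $p$ be a probability vector. We claim that some $t\in\mathcal K$ satisfies
\begin{equation}\label{mix}
\sum_ip_i\cN(f_i)\le\Gamma(2+x),\qquad x=n\sum_ip_i\langle f_i,tf_i\rangle .
\end{equation}
Put $u=(\sqrt{p_i}f_i)_i$. Then $\|u\|\le1$, and $\sum_ip_i\cN(f_i)\le\cN(u)$ by Cauchy-Schwarz. Both $\cN(u)$ and $x=n\sum_i\langle u_i,tu_i\rangle$ are invariant under rotations of $\mathbb R^d$. After rotating and deleting null coordinates, we may assume that the $u_i$ are orthogonal in $L^2(P_X)$, with $\lambda_i=\|u_i\|_2^2>0$.

Set $t=\sum_it_i\,u_i\otimes u_i/\lambda_i$ with $t_i=\min\{\beta,\lambda_i/\theta\}$, where $\theta>0$ solves $\sum_it_i^2=1$. If $d\beta^2\le1$, take instead $\theta=0$ and $t_i=\beta$. Then $t\in\mathcal K$ and
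\[
x/n=\sum_it_i\lambda_i\ge\theta .
\]
Split $u$ into the block $u'$ of coordinates with $\lambda_i\le\beta\theta$ and the remaining block $u''$. For the first block,
\[
\E\langle u'(X),u'(X')\rangle^2=\sum_{\lambda_i\le\beta\theta}\lambda_i^2\le\theta^2\le x^2/n^2 .
\]
Thus $u'/\max\{1,\sqrt x\}$ is feasible in \eqref{gamma}, and $\cN(u')\le\Gamma\max\{1,\sqrt x\}$. On the second block $t_i=\beta$, so $\cN(u'')^2\le\E\|u''\|^2\le x/(n\beta)=\Gamma^2x$. Hence $\cN(u)\le\Gamma(1+2\sqrt x)\le\Gamma(2+x)$, proving \eqref{mix}.

\textbf{Step 2: One kernel for all functions.}
Both sides of \eqref{mix} are affine in $p$, and affine and weakly continuous in $t$. By the minimax theorem for compact convex sets \cite{sion}, one $t\in\mathcal K$ works for all $p$. The weakly closed sets
\[
\{t\in\mathcal K:\cN(f)\le\Gamma(2+n\langle f,tf\rangle)\},\qquad |f|\le1,
\]
thus have the finite intersection property, and some $t$ lies in all of them. Apply this inequality to $f/\max\{1,\sqrt{n\langle f,tf\rangle}\}$ and put $k=n\Gamma^2t$. This proves Lemma \ref{l2}.

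\textbf{Step 3: The audit.}
We have $|e_i|\le1$ and $\E[e_i\mid X_i]=h(X_i)$. For any symmetric kernel $k$, the average of $e_ie_lk(X_i,X_l)$ over distinct pairs among $\nu$ points has mean $\langle h,kh\rangle$. By Hoeffding's variance formula for U-statistics, its variance is at most
\begin{equation}\label{ustat}
\frac{4\|kh\|_2^2}{\nu}+\frac{2\|k\|_2^2}{\nu(\nu-1)} .
\end{equation}
Let $Q=\langle h,kh\rangle$ and $Q'=\max\{Q,\Gamma^2\}$. Since $0\preceq k\preceq I$, we have $\|kh\|_2^2\le Q\le\|h\|_2^2$. Using $1/n\le\Gamma^2$, we get $\mathrm{Var}(\hat Q)\le4\Gamma^2Q+3\Gamma^4\le7\Gamma^2Q'$. Hence
\[
\E\Big(\sqrt{\max\{\hat Q,\Gamma^2\}}-\sqrt{Q'}\Big)^2\le\mathrm{Var}(\hat Q)/Q'\le7\Gamma^2 .
\]
By independence, $g_j=\E[h(X_{n+j})\mid Z_j,X_{1:n}]$. Therefore $\E W\le(m/r)\cN(h)\le w$ for $w=3(m/r)\sqrt{Q'}$, and $\|w-\hat w\|_2\le\sigma$. Lemma \ref{l1} gives validity.

Finally, $|\bar\mu(\cR)-\alpha^*(\cR)|^2\le r^{-1}\sum_jh(X_{n+j})^2$ for all $|\cR|\ge r$, so
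\begin{equation}\label{err}
\Err_P(\ha)\le\sqrt{m/r}\,\|h\|_2+(11/\tau)(\|\hat w\|_2+\sigma).
\end{equation}
Since $\|\hat w\|_2\le w+\sigma$, part (a) follows. \hfill$\square$

\subsection{Proof of Theorem \ref{th2}(b)}\label{aD}
The upper bound is part (a) with $\eta=\mu$. For the lower bound, let $\omega=1/(\mu(1-\mu))\le2/\tau$.

\begin{lemma}\label{l3}
Let $\tau\le\mu\le1-\tau$. Draw at random a function $h$ with $|h|\le\tau$, together with a selection rule $\cR$, and then draw the data from $P_{\mu+h}$. Suppose that two independent copies of $h$ satisfy
\begin{equation}\label{mgf}
\E\exp\Big(n\int h_1h_2\,\omega\,dP_X\Big)\le4 .
\end{equation}
Let $D=|\cR|^{-1}\sum_{j\in\cR}h(X_{n+j})$. Then $\Pi\ge\E D/4$. Condition \eqref{add} alone suffices, and so does \eqref{ratio} alone if $\mu$ is constant.
\end{lemma}
\begin{proof}
Let $\Delta=\max_{|\cR|\ge r}(\ha(\cR)-\bar\mu(\cR))_+$. The likelihood ratio of the observed data under the mixture, relative to $P_\mu$, has second moment $\E(1+\int h_1h_2\omega\,dP_X)^n\le4$. By Cauchy-Schwarz, the mixture mean $\E\Delta$ is at most twice the norm $\|\Delta\|_2$ under $P_\mu$.

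Condition \eqref{add} gives $\E\Delta\ge\E D$. If $\mu\equiv q$, then $|D|\le q$, and \eqref{ratio} gives
\[
1\ge\E\frac{q+D}{q+\Delta}\ge\E\Big[\Big(1+\frac Dq\Big)\Big(1-\frac\Delta q\Big)\Big]\ge1+\frac{\E D-2\E\Delta}{q}.
\]
In either case $\E\Delta\ge\E D/2$.
\end{proof}

Taking $h\equiv\tau/(2\sqrt n)$ and any rule gives
\begin{equation}\label{param}
\Pi\ge\tau/(8\sqrt n).
\end{equation}
Now let $u$ be feasible in \eqref{gamma}. We round $u$ to a random $h$ that the user can exploit but that satisfies \eqref{mgf}.

\textbf{Step 1: Rounding.}
Following Krivine \cite{krivine}, define, for $\|y\|\le1$,
\[
\Psi_\pm(y)=\bigoplus_{l\ge0}\frac{(\pm1)^l\,y^{\otimes(2l+1)}}{\sqrt{3^{2l+1}(2l+1)!}} .
\]
Then
\[
\langle\Psi_+(y),\Psi_-(y')\rangle=\sin\frac{\langle y,y'\rangle}3,\qquad
\langle\Psi_\pm(y),\Psi_\pm(y')\rangle=\sinh\frac{\langle y,y'\rangle}3 .
\]
The last quantity has absolute value at most $|\langle y,y'\rangle|/2$.

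Let $G$ be a jointly measurable isonormal Gaussian process on this separable Hilbert space. With $\Phi$ the standard normal distribution function, put
\[
V(x)=G(\Psi_+(u(x))),\qquad \varphi_x(z)=2\Phi\Big(\frac{z}{\sqrt{1-\|\Psi_+(u(x))\|^2}}\Big)-1,\qquad h(x)=\frac\tau2\varphi_x(V(x)).
\]
Each $\varphi_x$ is odd, and $|\varphi_x'|\le2/\sqrt\pi$. In particular, $\E h(x)=0$.

\textbf{Step 2: The user's rule.}
Let $v_j$ be the unit vector in the direction of $\E[u(X_{n+j})\mid Z_j,X_{1:n}]$, or zero if this vector vanishes. With auxiliary standard normals $\zeta_j$, let
\[
s_j=\mathrm{sign}\Big(G(\Psi_-(v_j))+\sqrt{1-\|\Psi_-(v_j)\|^2}\,\zeta_j\Big).
\]
For $i=1,\dots,r$, select candidate $2i-1$ if $s_{2i-1}=1$, and candidate $2i$ otherwise. For each fixed $G$, this is a selection rule.

Note that $\varphi_x(V(x))$ is the conditional mean, given $G$, of the sign of $V(x)$ padded to unit variance by independent Gaussian noise. Signs of standard normals with correlation $\rho$ have product mean $(2/\pi)\arcsin\rho$. Averaging over $G$ and $\zeta_j$ therefore gives
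\[
\E[h(x)s_j\mid v_j]=\frac{\tau}{3\pi}\langle u(x),v_j\rangle .
\]
The covariates and the display are independent of $G$, and $X_{n+2}$ is independent of $v_1$. Also, $\|\E u\|^2=\E\langle u(X),u(X')\rangle\le1/n$. Thus
\begin{equation}\label{adv}
\E D=\frac12\E\big[s_1(h(X_{n+1})-h(X_{n+2}))\big]=\frac\tau{6\pi}\big(\cN(u)-\langle\E u,\E v_1\rangle\big)\ge\frac{\tau}{6\pi}\big(\cN(u)-n^{-1/2}\big).
\end{equation}

\textbf{Step 3: Verification of \eqref{mgf}.}
We use the rotation argument of Maurey and Pisier \cite{pisier}. Let $\tilde V$ be an independent copy of $V$, and let $V_t=V\sin t+\tilde V\cos t$. For each $t$, the pair $(V_t,\partial_tV_t)$ has the law of $(V,\tilde V)$, and
\[
\varphi(V)-\varphi(\tilde V)=\int_0^{\pi/2}\varphi'(V_t)\,\partial_tV_t\,dt .
\]
Since $\varphi(\tilde V)$ has mean zero, two applications of Jensen's inequality give, for every $F\in L^2(P_X)$,
\[
\E\exp\langle\varphi(V),F\rangle\le\E\exp\Big(\frac\pi2\langle\varphi'(V)\tilde V,F\rangle\Big).
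\]
Apply this conditionally to each of the two independent copies in \eqref{mgf}. The left side of \eqref{mgf} is then at most $\E\exp\int b\,\tilde V^{(1)}\tilde V^{(2)}dP_X$, where the random function $b$ is independent of $(\tilde V^{(1)},\tilde V^{(2)})$ and
\[
|b|\le n\cdot\frac{\tau^2}4\cdot\frac{\pi^2}4\cdot\frac4\pi\cdot\frac2\tau=\frac{\pi\tau n}2 .
\]
Given $b$, diagonalize the operator $\int b\,\Psi_+(u)\otimes\Psi_+(u)\,dP_X$. The integral in the exponent becomes $\sum_i\beta_i\gamma_i\gamma_i'$, with independent standard normals $\gamma_i,\gamma_i'$ and
\[
\sum_i\beta_i^2=\iint b(x)b(x')\sinh^2\frac{\langle u(x),u(x')\rangle}3\,dP_X\,dP_X\le\frac{\pi^2\tau^2n^2}{4}\cdot\frac1{4n^2}\le\frac14 .
\]
Its exponential moment is $\prod_i(1-\beta_i^2)^{-1/2}\le(3/4)^{-1/2}$, so \eqref{mgf} holds.

By Lemma \ref{l3} and \eqref{adv}, $\Pi\ge\tau(\Gamma_n-n^{-1/2})/(24\pi)$. Together with \eqref{param}, this gives $\Pi\ge c\tau\Gamma_n$. \hfill$\square$

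\subsection{Proof of Proposition \ref{p1}}\label{aE}
Let $u$ be feasible, and condition on $X_{1:n}$. Put $p_z=\Pp(Z_1=z)$, $y_z=\E[u(X_{n+1})\mid Z_1=z]$, and $a_z=\|y_z\|\le1$. By Jensen's inequality, $0\preceq\sum_zp_zy_zy_z^\top\preceq\E[uu^\top]$. Comparing Frobenius norms gives
\[
\sum_zp_z^2a_z^4\le\Big\|\sum_zp_zy_zy_z^\top\Big\|_F^2\le\|\E[uu^\top]\|_F^2\le n^{-2}.
\]
By H\"older's inequality, $\sum_zp_za_z\le n^{-1/2}(\sum_zp_z^{2/3})^{3/4}\le M^{1/4}/\sqrt n$. This proves (a) and the upper bound in (b).

Conversely, mapping cell $z$ to $a_z$ times the $z$-th basis vector attains the value in (b). For (c), use this embedding with $n^2$ equiprobable score intervals and $a_z=1$. \hfill$\square$

\subsection{Proof of Theorem \ref{th3}(a)}\label{aF}
The randomized probability integral transform turns the marked scores into i.i.d. uniform variables $U_i$ with the same order. Regard $h$ as a function on $[0,1]$, extended by zero. On this scale, $\mu$ still has at most $\sqrt n$ steps. Define
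\[
\psi(u)=K\int_0^\infty e^{-Ks}h(u+s)\,ds .
\]
This function is Lipschitz. With its norm taken over $\mathbb R$,
\begin{equation}\label{psi}
h=\psi-\psi'/K\ \ \text{a.e.},\qquad \|\psi\|_2^2=\frac K2\iint h(u)h(v)e^{-K|u-v|}\,du\,dv\le\|h\|_2^2 .
\end{equation}
Since $\kappa\ge n\ge10$, we have $0.4\kappa\le K\le\kappa/2$.

\textbf{Step 1: The posterior of a test score.}
Fix $j$. Place $N$ points on the circle $\mathbb R/\mathbb Z$: all points for (R), or the calibration points and $U_{n+j}$ for (P). Starting from $U_{n+j}$, let the first calibration point be the $a$-th point to the left and the $a'$-th point to the right. Let $T=a+a'$, and let $\Lambda$ be the length of the arc between these two calibration points.

Let $\mathcal B_j$ be the event that this arc contains $0$ or a breakpoint of $\mu$. A fixed point lies in the arc with probability $2/(n+1)$, so $\Pp(\mathcal B_j)\le2/\sqrt n\le2\varepsilon^2$.

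Let $f_j$ be the $\mathrm{Beta}(a,a')$ density rescaled to the arc, and let $F_j=\max f_j$. Off $\mathcal B_j$, the test points in the arc are uniform order statistics given $\cG$, so $f_j$ is the conditional density of $U_{n+j}$.

\textbf{Step 2: The resolution of the display.}
We claim that
\begin{equation}\label{weak}
\Pp(F_j>y)\le38\kappa^2/y^2,\qquad y>0 .
\end{equation}
The spacings on the circle are independent of the cyclic order. Given $(a,a')$, the length $\Lambda$ is therefore $\mathrm{Beta}(T,N-T)$, and $\Pp(\Lambda\le x)=\Pp(\mathrm{Bin}(N-1,x)\ge T)$ for $x\le1$. Markov's inequality for factorial moments gives
\begin{equation}\label{small}
\Pp(\Lambda\le x\mid a,a')\le\frac{(N-1)^lx^l}{T(T-1)\cdots(T-l+1)},\qquad l\le T .
\end{equation}
For $x>1$ this is trivial, since $T\le N-1$.

Put $d=\min\{a,a'\}$ and $z=(N-1)^2/y^2$. If $d=1$, then $F_j=(T-1)/\Lambda$, and \eqref{small} with $l=2$ gives $\Pp(F_j>y\mid a,a')\le z$.

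Suppose $d\ge2$, so that $T\ge4$. A log-concave density is bounded by the reciprocal of its standard deviation \cite[Lemma 5.5]{lovasz}. Hence
\[
\Lambda^2F_j^2\le\frac{T^2(T+1)}{aa'}\le\frac{3T^2}{d}.
\]
Now \eqref{small} with $l=3$ gives $\Pp(F_j>y\mid a,a')\le\frac83(3z/d)^{3/2}\le(6z/d)^{3/2}$.

Each value of $d$ has probability at most $2n/(N-1)$, because the $d$-th point on one side must be a calibration point. Therefore
\[
\Pp(F_j>y)\le\frac{2n}{N-1}\Big(z+\int_0^\infty\min\{1,(6z/t)^{3/2}\}\,dt\Big)=\frac{38nz}{N-1},
\]
which proves \eqref{weak}.

\textbf{Step 3: The selection bias.}
The density $f_j$ is unimodal. Its derivative, as a measure that includes any jumps at the endpoints, has total variation $2F_j$. Given the data, draw $V_j$ from $|df_j|/(2F_j)$. By rotation invariance on the circle, $V_j$ is uniform and independent of $F_j$. Let $\Xi_j=2F_j|\psi(V_j)|/K$. By \eqref{weak},
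\[
\Pp(\Xi_j>x)\le b^2/x^2,\qquad b=31\|\psi\|_2 .
\]
Off $\mathcal B_j$, \eqref{psi} and integration by parts give $g_j=\int\psi f_j+K^{-1}\int\psi\,df_j$. Thus
\[
|g_j|\le\E\big[\mathbf 1_{\mathcal B_j}+|\psi(U_{n+j})|+\Xi_j\ \big|\ \cG\big].
\]
By conditional Jensen, $\E W$ is at most the sum, over these three terms, of their expected maximal averages on sets of size at least $r$. By Cauchy-Schwarz, the first two contribute at most $\sqrt{m/r}\,(\sqrt2\varepsilon+\|\psi\|_2)$. For any $x>0$, the third contributes at most
\[
x+\frac1r\sum_j\E(\Xi_j-x)_+\le x+\frac{mb^2}{rx}.
\]
Optimizing over $x$ gives
\[
\E W\le w:=\sqrt{m/r}\,\big(\sqrt2\,\varepsilon+63\|\psi\|_2\big).
\]

\textbf{Step 4: The audit.}
Let $I_0,\dots,I_K$ be the cells between cuts. Their lengths $p_0,\dots,p_K$ are $\mathrm{Dirichlet}(1,\dots,1)$. Given the cuts, $\hat Q$ has mean $Q=\frac K2\sum_i(\int_{I_i}h)^2$. Hence
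\[
\E\hat Q=\frac K2\iint h(u)h(v)(1-|u-v|)^K\,du\,dv,\qquad
\big|\E\hat Q-\|\psi\|_2^2\big|\le K\int_0^1\big(e^{-Ks}-(1-s)^K\big)ds\le\frac1{K+1}.
\]
We have $\E\sum_ip_i^2\le2/K$ and $\E\sum_ip_i^3\le6/K^2$. So \eqref{ustat} bounds the mean conditional variance of $\hat Q$ by $6/\nu+K/(\nu(\nu-1))$.

Removing one cut, with the factor $K/2$ unchanged, alters $Q$ by at most $K$ times the product of the two adjacent lengths. By the Efron-Stein inequality, $\mathrm{Var}(Q)\le K^3\E[p_0^2p_1^2]\le4/K$. Adding the squared bias and using $\nu\ge n/2$ and $\nu-1\ge0.4n$, we get
\[
\E\big(\hat Q-\|\psi\|_2^2\big)^2\le\frac{12}n+\frac{2.5\kappa}{n^2}+\frac{10}n+\frac4{n^2}\le25\varepsilon^4 .
\]
Since $(\sqrt x-\sqrt y)^2\le|x-y|$, it follows that $\big\|\hat Q_+^{1/2}-\|\psi\|_2\big\|_2\le\sqrt5\,\varepsilon$. Thus $\|w-\hat w\|_2\le(\sqrt2+63\sqrt5)\,\varepsilon\sqrt{m/r}\le\sigma$. Lemma \ref{l1} gives validity, and \eqref{err} with \eqref{psi} gives the error bound. \hfill$\square$

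\subsection{Proof of Theorem \ref{th3}(b)}\label{aG}
Take $\tau=\min\{q,1-q\}$. The upper bound follows from part (a) and from the valid certificate $\ha\equiv1$. For the lower bound, let $M=\lfloor\kappa/2100\rfloor$. If $M<20$, then $n$ is bounded and \eqref{param} suffices. Assume $M\ge20$, and divide $[0,1]$ into $M$ equal cells.

\textbf{Step 1: The user can guess the cell.}
Let $\hat X_j$ be the conditional mean of $X_{n+j}$ given the display and $X_{1:n}$. The calibration gap in $[0,1]$ that contains $X_{n+j}$ has length $\Lambda\sim\mathrm{Beta}(2,n)$. Given $\Lambda$, the candidate is ranked among $t\sim1+\mathrm{Bin}(N-n-1,\Lambda)$ test points in that gap. Its conditional variance is at most $\Lambda^2/(4t)$, and $\E[1/t\mid\Lambda]\le\min\{1,1/((N-n)\Lambda)\}$. Hence
\[
\E(\hat X_j-X_{n+j})^2\le\frac14\min\Big\{\frac6{n^2},\frac2{n(N-n)}\Big\}\le\frac2{\kappa^2}.
\]
Let $c_j$ and $\hat c_j$ be the cells of $X_{n+j}$ and $\hat X_j$. They differ only if the error exceeds $\delta$ or $X_{n+j}$ is within $\delta$ of a cell boundary. With $\delta=1/(160M)$,
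\[
\Pp(\hat c_j\ne c_j)\le\frac{2}{\kappa^2\delta^2}+2\delta M\le\frac1{40}.
\]

\textbf{Step 2: The perturbation and the rule.}
Let $s=\min\{\lfloor m/r\rfloor,\lfloor M/10\rfloor\}\ge2$ and $p=1/(10s)$. Let $\theta_1,\dots,\theta_M$ be i.i.d., equal to $1$ and to $-1$ with probability $p$ each, and zero otherwise. Set $h=a\theta_i$ on cell $i$, with $0<a\le\tau$ chosen below.

Form $r$ disjoint groups of $s$ candidates. From each group, select the first candidate with $\theta_{\hat c_j}=1$, or the first candidate if there is none.

Consider one group, with selected index $J$, and condition on its pairs $(c_j,\hat c_j)$, which are independent of $\theta$. Let $A_j$ be the event that $j$ is the first index with $\theta_{\hat c_j}=1$, and let $A_0$ be the event that there is none. Given any of these events, each $\theta_i$ has mean $1$, $0$, or $-p/(1-p)$.

Call $j$ \emph{good} if $\hat c_j=c_j$ and $\hat c_i\ne\hat c_j$ for all earlier $i$. For good $j$, we have $\theta_{c_j}=1$ on $A_j$, and $\Pp(A_j)\ge p(1-p)^{s-1}\ge0.9p$.

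The first candidate in each occupied cell is good unless its own guess is wrong or an earlier wrong guess names that cell. Each wrong guess thus spoils at most two cells. The expected number of occupied cells is at least $s-s^2/(2M)\ge0.95s$, so the expected number of good indices is at least $0.9s$. Therefore
\[
\E\theta_{c_J}\ge0.81\,ps-\frac p{1-p}\ge0.081-\frac1{19}\ge\frac1{40},
\]
and $\E D\ge a/40$.

\textbf{Step 3: Verification of \eqref{mgf}.}
Let $\lambda=na^2/(q(1-q)M)$. If $\lambda\le1$, the left side of \eqref{mgf} equals
\[
\big(1+4p^2(\cosh\lambda-1)\big)^M\le\exp(4p^2\lambda^2M).
\]
Take $a=c_q\min\{1,(s^2M)^{1/4}/\sqrt n\}$. Since $M\ge\kappa/4200\ge n/4200$, a small enough $c_q>0$ ensures $a\le\tau$, $\lambda\le1$, and $4p^2\lambda^2M\le1$. Lemma \ref{l3} then gives $\Pi\ge a/160$.

If $s=\lfloor m/r\rfloor$, then $(s^2M)^{1/4}/\sqrt n\ge c\,\varepsilon\sqrt{m/r}$. If $s=\lfloor M/10\rfloor$, then $s^2M\ge cn^3$, so $a$ is bounded below by a constant depending only on $q$. In both cases the claimed lower bound follows. \hfill$\square$

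\end{document}
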